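# ON THE SMALLEST RADIUS IN THE NEWTON–MYSOVSKIKH THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton–Mysovskikh theorem assumes a bound $B$ on the inverse of the derivative, and a Lipschitz constant $K$ for the derivative, on a ball of radius $\eta(1+q+q^3+q^7+q^{15}+\cdots)$. Here $\eta$ bounds the first step and $q=BK\eta/2<1$. The same series governs a convergence criterion of Argyros (2005). We prove that the radius $\eta(1+q+q^7)$ suffices for every $q<1$, and that it is the smallest radius valid in all Banach spaces if and only if $q\le 1/\sqrt2$. For operators between Hilbert spaces the smallest radius is $\eta\big(1+q+(\tfrac{256}{81}+o(1))q^{11}\big)$ as $q\to0$. The series bounding the error of the $n$th iterate, $n\ge1$, can be replaced by its first term, and this is sharp when $q\le1/2$.

2020 *Mathematics Subject Classification*: 65J15, 65H10, 47J25, 49M15.

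*Key words and phrases*: Newton's method, Banach space, Hilbert space, Newton–Mysovskikh theorem, semilocal convergence, optimal radius.

**1. Introduction.** Let $X$ and $Y$ be Banach spaces, let $D\subseteq X$ be open, and let $F\colon D\to Y$ be Fréchet-differentiable. We consider the approximation of a solution $x^*$ of the equation

$$F(x)=0 \tag{1}$$

by Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\quad(n\ge0). \tag{2}$$

Assume that the closed ball $\overline U(x_0,R)$ lies in $D$, that

$$\|F'(x)^{-1}\|\le B,\qquad \|F'(x)-F'(y)\|\le K\|x-y\|\qquad(x,y\in\overline U(x_0,R)), \tag{3}$$

and that

$$\|F'(x_0)^{-1}F(x_0)\|\le\eta,\qquad 0<q=BK\eta/2<1. \tag{4}$$

The Newton–Mysovskikh theorem [8], [9, 12.4.6] states that (2) converges to a solution of (1) if $R\ge\eta H(q)$, where

$$H(q)=\sum_{k\ge0}q^{2^k-1}=1+q+q^3+q^7+q^{15}+\cdots. \tag{5}$$

This radius comes from adding bounds on the lengths of all the steps, and $H(q)\to\infty$ as $q\to1$. The series is retained in the affine invariant theorem of Deuflhard and Heindl [3], and in the treatment of the undamped method by Polyak and Tremba [10].

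It is also the basis of the approach of Argyros [1]. Let $\ell$ and $\ell_0$ be the Lipschitz constant of $F'(x_0)^{-1}F'$ and its center-Lipschitz constant at $x_0$. On a ball in $D$ of radius $R=a\eta<1/\ell_0$, the operator $F'(x_0)^{-1}F$ satisfies (3) with $K=\ell$ and $B=1/(1-\ell_0a\eta)$. The conditions (24) and (31) proposed in [1] are exactly

$$q=\frac{\ell\eta}{2(1-\ell_0a\eta)}<1,\qquad H(q)\le a, \tag{6}$$

and the error bound (37) of [1] is $\eta$ times a tail of (5).

Here we ask how far $H$ can be lowered on the information (3)–(4). Call $a>0$ *sufficient* for $q$ if (3) and (4) with $R=a\eta$ always imply that (2) is well defined and converges to a solution of (1). Let $\rho(q)$ be the infimum of the sufficient numbers. Define $\rho_{\rm H}(q)$ in the same way with $X$ and $Y$ restricted to Hilbert spaces. We prove that

$$\rho(q)=1+q+q^7\quad(0<q\le1/\sqrt2),\qquad \rho(q)<1+q+q^7\quad(1/\sqrt2<q<1),$$

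$$\rho_{\rm H}(q)=1+q+\big(\tfrac{256}{81}+o(1)\big)q^{11}\quad(q\to0).$$

Thus for $q\le1/\sqrt2$ the term $q^3$ of (5) is superfluous, the term $q^7$ is needed in full, and all later terms are superfluous. For $q>1/\sqrt2$ we give two-sided bounds but do not find the exact value.

The sufficiency of $1+q+q^7$ is a short combination of two known facts. One is the construction of a solution by continuation, as in Gavurin [4] and John [6]; see also [10]. The other is the local estimate (9) below, which underlies Mysovskikh's theorem with a given initial error; see Mikheev [7] for that theorem and a scalar refinement. The main contribution is the sharpness analysis, which to our knowledge is new. In the Newton–Kantorovich theorem a scalar quadratic is extremal [5]. Here no scalar function is extremal (Remark 2(b)).

**2. Radius analysis for Newton's method (2) in Banach spaces.** We regard all spaces as real and write $t_+=\max\{t,0\}$. Multiplying the norm of $X$ by $BK$ and that of $Y$ by $B^2K$, we may assume in all proofs that $B=K=1$ and $\eta=2q$. We call $F$ *normalized* on a set if the inequalities (3) hold there with $B=K=1$.

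We first recall the continuation argument.

LEMMA 1. *Let $F$ be normalized on $\overline U(z_0,h)$. Then there is a map $G\colon\overline U(F(z_0),h)\to\overline U(z_0,h)$ with $G(F(z_0))=z_0$, $F(G(y))=y$ and $G'(y)=F'(G(y))^{-1}$. Both $G$ and $G'$ are $1$-Lipschitz.*

*Proof.* The identity $F'(x)^{-1}-F'(x')^{-1}=F'(x)^{-1}[F'(x')-F'(x)]F'(x')^{-1}$ shows that $F'(\cdot)^{-1}$ is $1$-Lipschitz. For $\|y-F(z_0)\|\le h$, the vector field $F'(x)^{-1}(y-F(z_0))$ is therefore Lipschitz and bounded by $h$. By Picard's theorem its trajectory from $z_0$ exists in $\overline U(z_0,h)$ up to time $1$, and the endpoint $G(y)$ depends continuously on $y$.

Along the trajectory $F$ has constant time derivative $y-F(z_0)$, so $F(G(y))=y$. By continuity of $G$,

$$G(y')-G(y)=F'(G(y))^{-1}(y'-y)+o(\|G(y')-G(y)\|).$$

This gives the formula for $G'$, and the Lipschitz bounds follow. ∎

In Lemmas 2, 3 and 6 we assume that $0<h<2$, that $F$ is normalized on $\overline U(z_0,h)$, and that $\|F(z_0)\|\le h$. The Newton iterates starting from $z_0$ are denoted by $z_n$. For $0\le\tau\le h$ put

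$$x^*=G(0),\quad b=-F(z_0)/h,\quad S(\tau)=G'(F(z_0)+\tau b),\quad T(\tau)=S(\tau)b. \tag{7}$$

The functions $S$ and $T$ are $1$-Lipschitz and bounded in norm by $1$. Since $z_1=z_0+hT(0)$, we have

$$x^*-z_0=\int_0^hT(\tau)\,d\tau,\qquad z_1-x^*=\int_0^h(T(0)-T(\tau))\,d\tau. \tag{8}$$

In particular $z_1,x^*\in\overline U(z_0,h)$, the point $z_2$ is defined, and $e:=\|z_1-x^*\|\le h^2/2$.

LEMMA 2. *Let $F$ be normalized on $\overline U(z_0,r)$, where $r\ge h$. As long as $z_0,\dots,z_n$ lie in this ball,*

$$\|z_{n+1}-x^*\|\le\tfrac12\|z_n-x^*\|^2\le2(h/2)^{2^{n+1}}. \tag{9}$$

*All iterates lie in this ball if one of the following holds:*

(a) $r\ge\|x^*-z_0\|+e^2/2$;

(b) $r\ge\max\{\|z_2-z_0\|,\ h+h^8/128\}$.

*Proof.* Estimate (9) follows by induction from $\|z_0-x^*\|\le h$ and

$$z_{n+1}-x^*=F'(z_n)^{-1}\int_0^1[F'(z_n)-F'(x^*+t(z_n-x^*))](z_n-x^*)\,dt. \tag{10}$$

Since $h<2$, the errors do not increase while (9) holds. So if the predecessors of $z_n$ are in the ball, then $\|z_n-x^*\|\le e^2/2$ for $n\ge2$, and $\|z_n-x^*\|\le h^8/128$ for $n\ge3$. Under (a) or (b), $z_n$ is then in the ball too. ∎

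THEOREM 1. *Assume (3) and (4) with $R=\eta(1+q+q^7)$. Then the sequence (2) is well defined, stays in $\overline U(x_0,R)$, and converges to a solution $x^*\in\overline U(x_0,\eta(1+q))$ of (1). Moreover,*

$$\|x_n-x^*\|\le\eta q^{2^n-1}\quad(n\ge1). \tag{11}$$

*Proof.* By Taylor's formula, $\|F(x_1)\|\le\eta^2/2$. Take $z_0=x_1$, $h=\eta^2/2=2q^2$, and $r=h+h^4/8=\eta(q+q^7)$. Then $\overline U(z_0,r)\subseteq\overline U(x_0,R)$, and Lemma 2(a) applies. Since $x_n=z_{n-1}$, the assertions follow from $\|z_0-x^*\|\le h$ and (9). ∎

For $h>1$, the two estimates that make up the radius $h+h^4/8$ cannot both be attained in the same direction.

LEMMA 3. *If $1<h<2$ and $s=(h-1)/4$, then $\|z_2-z_0\|\le h+h^4/8-s^4/4$.*

*Proof.* If $\psi$ is $M$-Lipschitz on $[0,l]$, $\psi(0)=0$, and $\psi(l)\le M(l-2\sigma)$ with $0\le\sigma\le l$, then $\psi(\tau)\le M\tau-2M(\tau-l+\sigma)_+$. Hence

$$\int_0^l\psi(\tau)\,d\tau\le M(l^2/2-\sigma^2). \tag{12}$$

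Choose $\varphi\in X^*$ with $\|\varphi\|=1$ and $\varphi(z_2-z_0)=\|z_2-z_0\|$. Suppose first that $\varphi T(h)\le1-s$. The function $\varphi T$ is $1$-Lipschitz and at most $1$, so (8) gives $\varphi(x^*-z_0)\le h-s^2/2$. Together with $\|z_2-x^*\|\le h^4/8$ this proves the claim.

Suppose now that $\varphi T(h)>1-s$. Put $E=h^2/2>1/2$ and

$$\Lambda_t=\varphi F'(z_1)^{-1}[F'(z_1)-F'(x^*+t(z_1-x^*))]\in X^*\quad(0\le t\le1).$$

Then $\Lambda_1=0$, the map $t\mapsto\Lambda_t$ is $E$-Lipschitz, and $\|\Lambda_0\|\le E$. Since $F'(x^*)T(h)=b$,

$$\Lambda_0T(h)=\varphi T(h)-\varphi F'(z_1)^{-1}b>-s>-2Es.$$

Thus $\psi(\tau)=\Lambda_0(T(0)-T(\tau))$ is $E$-Lipschitz, with $\psi(0)=0$ and $\psi(h)\le E(1+2s)=E(h-2s)$. By (8) and (12),

$$\Lambda_0(z_1-x^*)\le E^2-Es^2.$$

Now apply (12) to $t\mapsto\Lambda_{1-t}(z_1-x^*)$, with $l=1$, $M=E^2$ and $\sigma=s^2/(2E)$. By (10) this gives $\varphi(z_2-x^*)\le h^4/8-s^4/4$. Adding $\varphi(x^*-z_0)\le h$ finishes the proof. ∎

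We turn to the extremal operators. Let $\omega(t)=t^2/2$ for $0\le t\le1$ and $\omega(t)=t-1/2$ for $t\ge1$.

LEMMA 4. *Let $0<h<2$ and $\eta=\sqrt{2h}$. There are three-dimensional spaces $X,Y$, an operator $F$ normalized on all of $X$, and a point $x_0$ such that*

$$\|x_1-x_0\|=\eta,\qquad\|x_3-x_0\|\ge\eta+h+\omega(\omega(h)).$$

*Proof.* Put $d=\min\{h,1\}$, $m=\omega(h)$ and $d_1=\min\{m,1\}$. Define real functions by $p(0)=f(0)=k(0)=0$ and

$$p'(u)=1+(-h-u)_+,\quad f'(u)=\min\{(d-h-u)_+,d\},\quad k'(v)=\min\{(v-m+d_1)_+,d_1\}.$$

On $X=\mathbb R^3$ set

$$\begin{aligned}F(u,v,w)&=\big(p(u),\ v-f(u),\ w-u+k(v)\big),\\ \|(u,v,w)\|&=\max\{|u|,|v|,|u-v|,|w|\}.\end{aligned} \tag{13}$$

For $\theta,\sigma,\kappa\in[0,1]$ let $M_{\theta,\sigma,\kappa}$ be the linear map $y\mapsto\zeta$ given by

$$\zeta_1=\theta y_1,\qquad\zeta_2=y_2+\sigma\zeta_1,\qquad\zeta_3=y_3+\zeta_1-\kappa\zeta_2.$$

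Give $Y=\mathbb R^3$ the norm $\|y\|_Y=\max_{\theta,\sigma,\kappa}\|M_{\theta,\sigma,\kappa}y\|$. Since $F'(u,v,w)^{-1}=M_{1/p'(u),f'(u),k'(v)}$, we have $\|F'(x)^{-1}\|\le1$ everywhere.

To check the Lipschitz condition, we use the inequality

$$|c_1\xi_1\xi_1'-c_2\xi_2\xi_2'|\le\|\xi\|\,\|\xi'\|\qquad(c_1,c_2\in[0,1],\ \xi,\xi'\in X). \tag{14}$$

By bilinearity it suffices to verify (14) at the vertices $\pm(1,0)$, $\pm(1,1)$, $\pm(0,1)$ of the hexagon $\max\{|u|,|v|,|u-v|\}\le1$. There it is clear.

Let $\xi'=x-x'$, $P=\xi_1\xi_1'$ and $Q=\xi_2\xi_2'$. The functions $p'$ and $f'$ are nonincreasing with $1$-Lipschitz sum, and $k'$ is nondecreasing and $1$-Lipschitz. Therefore

$$[F'(x)-F'(x')]\xi=(-\alpha P,\ \beta P,\ \gamma Q),\qquad\alpha,\beta,\gamma\in[0,1],\quad\alpha+\beta\le1.$$

The image $\zeta$ of this vector under $M_{\theta,\sigma,\kappa}$ satisfies

$$\begin{aligned}\zeta_1&=-\theta\alpha P,&\zeta_2-\zeta_1&=(\beta+(1-\sigma)\theta\alpha)P,\\ \zeta_2&=(\beta-\sigma\theta\alpha)P,&\zeta_3&=\gamma Q-(\kappa\beta+(1-\kappa\sigma)\theta\alpha)P.\end{aligned}$$

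By (14), each of these four numbers has modulus at most $\|\xi\|\,\|\xi'\|$. So $F$ is normalized on $X$.

Start at $x_0=(u_0,f(u_0),u_0)$, where $u_0=-h-\eta$. We have $p(u_0)=-\eta(1+\eta)$ and $p'(u_0)=1+\eta$. Also $f'=d$ on $(-\infty,-h]$, $f(-h)=-d^2/2$, and $k=k'=0$ on $(-\infty,0]$. Hence

$$x_1=x_0+\eta(1,d,1)=(-h,-d^2/2,-h),\qquad x_2=x_1+h(1,d,1)=(0,m,0).$$

Finally $F(x_2)=(0,m,k(m))$, so

$$x_3=(0,\,0,\,mk'(m)-k(m))=(0,0,\omega(m)).$$

Since $\|(1,d,1)\|=1$, the first step has length $\eta$. The last coordinate of $x_3-x_0$ is $\eta+h+\omega(m)$. ∎

LEMMA 5. *Let $0<q\le1/2$, $\eta=2q$ and $N\ge1$. There is an operator between spaces of dimension $N+1$, normalized everywhere and having a unique zero, for which (4) holds and (11) is an equality for $1\le n\le N$.*

*Proof.* Index the coordinates and the unit vectors $\mathbf e_i$ by $0,\dots,N$. Let $\varepsilon_i=2q^{2^i}$, $k_i(0)=0$, $k_i'(t)=\min\{t_+,\varepsilon_i\}$, and

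$$F(\xi)=\big(\xi_0,\ \xi_1+k_0(\xi_0),\ \dots,\ \xi_N+k_{N-1}(\xi_{N-1})\big).$$

Put $c_1=1/2$ and $c_l=3/4$ for $l\ge2$. Then $c_l^2+\varepsilon_l\le c_{l+1}$ for all $l\ge1$. As the unit ball of $X$ take the convex hull of the boxes

$$Q_i=\{\xi:\ \xi_l=0\ (l<i),\ \ |\xi_i|\le1,\ \ |\xi_l|\le c_l\ (l>i)\}\quad(0\le i\le N).$$

Set $\|y\|_Y=\sup_z\|F'(z)^{-1}y\|$, so that $\|F'(z)^{-1}\|\le1$.

With $\xi'=x-x'$, the vector $\zeta=F'(z)^{-1}[F'(x)-F'(x')]\xi$ satisfies

$$\zeta_0=0,\qquad\zeta_{l+1}=\gamma_l\xi_l\xi_l'-\kappa_l\zeta_l,$$

where $\gamma_l\in[0,1]$ and $\kappa_l\in[0,\varepsilon_l]$. For fixed coefficients this recursion defines a symmetric bilinear map of $(\xi,\xi')$. If $\xi\in Q_i$ and $\xi'\in Q_j$ with $i\le j$, induction on $l$ gives $\zeta\in Q_{j+1}$, where $Q_{N+1}=\{0\}$. So the bilinear map has norm at most $1$, and $F$ is normalized.

The only zero of $F$ is $0$. Starting from $x_0=\eta\mathbf e_0$, method (2) gives $x_n=\varepsilon_n\mathbf e_n$ for $n\le N$. It remains to note that $x_0-x_1=\eta(\mathbf e_0-q\mathbf e_1)\in\eta Q_0$ and that $\|\mathbf e_n\|=1$. ∎

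REMARK 1. An iterate outside the ball can be turned into a failure of convergence. Suppose that $F\colon\mathbb R^N\to\mathbb R^N$ is of class $C^1$ and satisfies (3)–(4), that $x_0,\dots,x_n$ are distinct, and that $\|x_n-x_0\|>R$. Choose a neighbourhood of $x_n$ that misses $\overline U(x_0,R)$ and the earlier iterates. Using a smooth cutoff, change $F$ inside it so that $F(x)=x-x_0$ near $x_n$. The new operator still satisfies (3)–(4), but $x_{n+1}=x_0$, so Newton's method cycles.

We can now state the main result.

THEOREM 2. (a) *If $0<q\le1/\sqrt2$, then $\rho(q)=1+q+q^7$. For each $R<\eta(1+q+q^7)$ there is a $C^1$ operator between three-dimensional spaces that satisfies (3)–(4) and for which (2) has period four.*

(b) *If $1/\sqrt2<q<1$, then*

$$\frac{\omega(\omega(2q^2))}{2q}\le\rho(q)-1-q\le\max\Big\{q^7-\frac{(2q^2-1)^4}{2048\,q},\ q^{15}\Big\}<q^7.$$

(c) *If $0<q\le1/2$, the bound (11) cannot be lowered for any $n\ge1$.*

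*Proof.* Let $h=2q^2$. Lemma 4 and Remark 1 give the cycling operators, and the lower bound in (b), for every $q\in(0,1)$. If $q\le1/\sqrt2$, then $h\le1$ and $\omega(\omega(h))=h^4/8=\eta q^7$. With Theorem 1 this proves (a).

For the upper bound in (b), repeat the proof of Theorem 1 with

$$r=h+\max\{h^4/8-(h-1)^4/1024,\ h^8/128\},$$

using Lemma 3 and Lemma 2(b). Part (c) is Lemma 5. ∎

REMARK 2. (a) By Theorem 1, the second condition in (6) can be weakened to $1+q+q^7\le a$, and the resulting error bound becomes (11). For $q\le1/\sqrt2$, no argument that retains only the data (3)–(4) can go further. This limitation does not apply to arguments that use the center-Lipschitz condition in other ways, such as those of [2].

(b) For $X=Y=\mathbb R$ the smallest radius is $\eta(1+q)$ for all $q<1$. To see this, take $z_0=x_1$ and $h=2q^2$, and change signs so that $F'\ge1$ and $F(z_0)\le0$. While $z_0\le z_n\le x^*$ we have

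$$z_n\le z_{n+1}\le z_n-F(z_n)\le z_0-F(z_0)\le z_0+h.$$

If some $z_n$ falls in $(x^*,z_0+h]$, then by (9) all later iterates lie in $[2x^*-z_n,z_n]\subseteq\overline U(z_0,h)$. Thus $1+q$ is sufficient. The function $p$ of Lemma 4 has $|x_2-x_0|=\eta(1+q)$, so by Remark 1 no smaller number is sufficient.

(c) As $q\to1$, the lower bound for $\rho(q)$ in Theorem 2(b) tends to $5/2$, while $\rho(q)<3$ throughout.

**3. Radius analysis for Newton's method (2) in Hilbert spaces.** By (8), the point $z_1$ can miss $x^*$ only if $T$ varies. In Lemma 4, $T$ moves within a face of the unit ball, so its variation does not reduce $\|x^*-z_0\|$. In a Hilbert space it must, and the next lemma measures the loss.

LEMMA 6. *If $X$ and $Y$ are Hilbert spaces, then*

$$\|x^*-z_0\|+e^2/2\le h+\big(\tfrac8{81}+o(1)\big)h^6\quad(h\to0),$$

*uniformly in $X$, $Y$ and $F$.*

*Proof.* Choose a unit vector $\varphi$ with $\langle\varphi,x^*-z_0\rangle=\|x^*-z_0\|$, and put

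$$\delta(\tau)=1-\langle\varphi,T(\tau)\rangle,\qquad L=\int_0^h\delta(\tau)\,d\tau=h-\|x^*-z_0\|,\qquad\theta=\|T(0)-\varphi\|.$$

We must bound $e^2/2-L$, so we may assume $L<e^2/2$.

Since $\|T-\varphi\|^2\le2\delta$, formula (8) and the Cauchy–Schwarz inequality give $|e-h\theta|\le\sqrt{2hL}\le e\sqrt h$. As $0<e\le h^2/2$, it follows for small $h$ that $0<\theta\le h$. Hence $L\ge\frac12\int_0^\theta(\theta-\tau)^2d\tau=\theta^3/6$. Combining these facts with $L<e^2/2$, we obtain

$$e=(1+o(1))h\theta,\qquad\theta=O(h^2). \tag{15}$$

Fix $\tau\in[0,h/2]$, and write $r=h-\tau$, $y=-rb$, $S=S(\tau)$ and $\nu=S^*\varphi$. We claim that $\nu$ is close to $b$. The function $g=\langle\varphi,G\rangle$ has gradient $\nu$ at $y$, and $g(0)-g(y)\ge r-L$. For $\|c\|\le h/2$ the point $y+c$ lies in the domain of $G$, and Lemma 1 gives

$$g(0)-g(y+c)\le\|rb-c\|\le r-\langle b,c\rangle+\frac{\|c\|^2}{2r},$$

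$$g(y+c)-g(y)\le\langle\nu,c\rangle+\frac{\|c\|^2}2.$$

Adding these, we get $\langle b-\nu,c\rangle\le L+2\|c\|^2/h$. The choice $c=h(b-\nu)/4$ yields $\|b-\nu\|^2\le8L/h$. By (15),

$$\|b-\nu\|\le\beta:=2e/\sqrt h=o(\theta). \tag{16}$$

The operator $A=I-SS^*$ is positive semidefinite. Since $1-\delta(\tau)=\langle\nu,b\rangle\le(1+\|\nu\|^2)/2$, we have

$$T(\tau)-\varphi=S(b-\nu)-A\varphi,\qquad\langle A\varphi,\varphi\rangle=1-\|\nu\|^2\le2\delta(\tau). \tag{17}$$

Let $\zeta=(T(0)-\varphi)/\theta$ and $\sigma=\|S(0)^*\zeta\|\in[0,1]$. From $\|S-S(0)\|\le h/2$ we get $\langle A\zeta,\zeta\rangle\le1-\sigma^2+h$. Also

$$T(0)-T(\tau)=S(0)[S^{-1}-S(0)^{-1}]T(\tau),\qquad\|S^{-1}-S(0)^{-1}\|\le\tau,$$

so $\langle\zeta,T(\tau)-\varphi\rangle\ge\theta-\sigma\tau$. Now (16), (17) and the Cauchy–Schwarz inequality for $A$ give

$$\theta-\beta-\sigma\tau\le\sqrt{2\delta(\tau)(1-\sigma^2+h)}\qquad(0\le\tau\le h/2).$$

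On the left we may replace $\sigma$ by $\sigma_1=\sigma+\sqrt h$. By (15) and (16), $0<(\theta-\beta)/\sigma_1\le h/2$ for small $h$. Squaring and integrating from $0$ to $(\theta-\beta)/\sigma_1$, we find

$$L\ge\frac{(\theta-\beta)^3}{6\sigma_1(1-\sigma^2+h)}\ge\Big(\frac{\sqrt3}4-o(1)\Big)\theta^3,$$

because $\sigma(1-\sigma^2)\le2/(3\sqrt3)$. Therefore

$$e^2/2-L\le\big(\tfrac12+o(1)\big)h^2\theta^2-\big(\tfrac{\sqrt3}4-o(1)\big)\theta^3.$$

For $c_1,c_2>0$, the maximum of $c_1\theta^2-c_2\theta^3$ over $\theta\ge0$ is $4c_1^3/(27c_2^2)$. This proves the lemma. ∎

The constant $8/81$ is reached in the plane.

LEMMA 7. *For small $h>0$ and $\eta=\sqrt{2h}$ there are an everywhere normalized map $F$ of the Euclidean plane into itself and a point $x_0$ such that*

$$\|x_1-x_0\|=\eta,\qquad\langle x_3-x_1,\,x_1-x_0\rangle/\eta=h+\tfrac8{81}h^6+O(h^7).$$

*Proof.* Put $\theta=4h^2/(3\sqrt3)$ and $l=\sqrt3\,\theta(1+\theta)$. Define $f,k,p$ by $f(l)=k(0)=0$, $p(0)=-h$, and

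$$f'(u)=\theta\min\{(1-u/l)_+,1\},\qquad k'(v)=\min\{v_+,h\theta\},$$

$$p'(u)=1+\tfrac14\big(3f'(u)^2+h^2\theta^2\big)+(-u)_+.$$

Let $F(u,v)=\big(p(u)+k(v),\ \sqrt3\,(v-f(u))\big)$.

The symmetric matrix $F'^{\,T}F'-I$ has lower right entry $k'^2+2>0$ and determinant

$$2(p'^2-1)-k'^2-3f'^2+3f'^2k'^2+6p'k'f'.$$

This is nonnegative, since $f',k'\ge0$ and $2(p'^2-1)\ge4(p'-1)\ge3f'^2+k'^2$. Thus $\|F'(x)^{-1}\|\le1$.

The first column of $F'$ depends only on $u$. Its derivative has squared length $1$ for $u<0$, at most $(1+\frac34\theta^2)/(1+\theta)^2\le1$ for $0<u<l$, and $0$ for $u>l$. The second column is a $1$-Lipschitz function of $v$ alone. Hence

$$\|[F'(x)-F'(x')]\xi\|\le|u-u'|\,|\xi_1|+|v-v'|\,|\xi_2|\le\|x-x'\|\,\|\xi\|.$$

Start at $x_0=(-\eta,f(0))$, noting that $f(0)=-\theta l/2<0$. Since $p(-\eta)=-\eta p'(-\eta)$ and $f$ is affine on $(-\infty,0]$, we get $x_1=(0,f(0))$. Next $x_2=(h/p'(0),m)$, where

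$$m=h\theta/p'(0)-\theta l/2=h\theta(1+O(h)).$$

For small $h$ we have $h/p'(0)>l$ and $0<m<h\theta$. On $[l,\infty)$ we have $f=0$ and $p(u)=(1+h^2\theta^2/4)u-h+\theta^2l/4$. So $x_3=(u_3,0)$, where

$$u_3=\frac{h+m^2/2-\theta^2l/4}{1+h^2\theta^2/4}=h+\tfrac12h^2\theta^2-\tfrac{\sqrt3}4\theta^3+O(h^7)=h+\tfrac8{81}h^6+O(h^7).\qquad∎$$

THEOREM 3. *As $q\to0$,*

$$\rho_{\rm H}(q)=1+q+\big(\tfrac{256}{81}+o(1)\big)q^{11}.$$

*The lower bound holds already for maps of the Euclidean plane.*

*Proof.* With $\eta=2q$ and $h=2q^2$ we have $\eta+h+\frac8{81}h^6=\eta(1+q+\frac{256}{81}q^{11})$. The upper bound follows as in Theorem 1, from Lemma 6 and Lemma 2(a). The lower bound follows from Lemma 7 and Remark 1. ∎

REMARK 3. The Newton–Mysovskikh theorem is often stated with the stronger assumption $B\|F(x_0)\|\le\eta$ in place of the first inequality in (4), again with the radius $\eta H(q)$; see for instance [10]. In that case Lemmas 2, 3 and 6 apply with $z_0=x_0$ and $h=2q$. The examples of Lemmas 4 and 7 can be started at their point $x_1$, where $\|F(x_1)\|\le h$.

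It follows that under this assumption the radius $\eta(1+q^3)$ suffices for all $q<1$, and that it is the smallest one valid in all Banach spaces if and only if $q\le1/2$. For operators between Hilbert spaces the smallest radius is $\eta\big(1+(\frac{256}{81}+o(1))q^5\big)$ as $q\to0$.

We end with a numerical instance of the extremal operator.

EXAMPLE 1. Let $B=K=\eta=1$, so that $q=h=1/2$. For the operator (13), Newton's method gives

$$x_0=\big(-\tfrac32,-\tfrac58,-\tfrac32\big),\quad x_1=\big(-\tfrac12,-\tfrac18,-\tfrac12\big),\quad x_2=\big(0,\tfrac18,0\big),\quad x_3=\big(0,0,\tfrac1{128}\big),$$

and $x_4=x^*=0$. The solution lies at distance $1.5$ from $x_0$, while $\|x_3-x_0\|=1.5078125$. The classical theorem asks for (3) on the ball of radius $H(1/2)=1.6328\ldots$ By Theorems 1 and 2, the radius $1.5078125$ suffices for every operator with these constants, and no smaller radius does.

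**References**

[1] I. K. Argyros, *A new approach for finding weaker conditions for the convergence of Newton's method*, Appl. Math. (Warsaw) 32 (2005), 465–475.

[2] I. K. Argyros and S. Hilout, *Weaker conditions for the convergence of Newton's method*, J. Complexity 28 (2012), 364–387.

[3] P. Deuflhard and G. Heindl, *Affine invariant convergence theorems for Newton's method and extensions to related methods*, SIAM J. Numer. Anal. 16 (1979), 1–10.

[4] M. K. Gavurin, *Nonlinear functional equations and continuous analogues of iteration methods*, Izv. Vyssh. Uchebn. Zaved. Mat. 1958, no. 5, 18–31 (in Russian).

[5] W. B. Gragg and R. A. Tapia, *Optimal error bounds for the Newton–Kantorovich theorem*, SIAM J. Numer. Anal. 11 (1974), 10–13.

[6] F. John, *On quasi-isometric mappings, I*, Comm. Pure Appl. Math. 21 (1968), 77–110.

[7] S. E. Mikheev, *On one paradox in theorems about Newton's method*, Vestnik S.-Petersburg Univ. Ser. 10, 2013, no. 1, 22–36 (in Russian).

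[8] I. P. Mysovskikh, *On the convergence of Newton's method*, Trudy Mat. Inst. Steklov. 28 (1949), 145–147 (in Russian).

[9] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[10] B. Polyak and A. Tremba, *New versions of Newton method: step-size choice, convergence domain and under-determined equations*, Optim. Methods Softw. 35 (2020), 1272–1303; arXiv:1703.07810.
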